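\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{asm}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}

\title{The Alternating Direction Method Accelerates without Momentum:\\
Optimal $O(1/t^2)$ Rates at Every Iterate and a Sharp Penalty Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The alternating direction method (ADM) is a standard tool for convex problems with two blocks and a linear constraint. When one block is strongly convex or smooth, the optimal rate is $O(1/t^2)$, and known methods reach it by averaging the iterates or by adding momentum. In this paper, we show that neither is needed. If one block is $\mu$-strongly convex, the classical updates with penalty $\rho_t=\mu t/K$ have worst-case objective error and constraint violation $O(1/t^2)$ at every iterate if and only if $K\ge3$. The same holds for the objective when one block is $L_g$-smooth and $\rho_t=KL_g/t$. The bounds are within an absolute constant of those of the exact method of multipliers with the same penalties. We also show that running the schedule forward and then backward makes the whole KKT residual $O(1/T^2)$, and that for larger $K$ the method adapts to H\"olderian error bounds without restarts. The upper bounds extend to linearized ADM and to the accelerated method of Chambolle and Pock.
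\end{abstract}

\section{Introduction}

Many problems in machine learning, imaging and distributed computation have the form
\begin{equation}\label{eq:pm}
\min_{x,z}\ f(x)+g(z)\quad\text{s.t.}\quad Ax+Bz=c,
\end{equation}
where $f$ and $g$ are convex and may take the value $+\infty$. The alternating direction method (ADM or ADMM)~\cite{GM76,Boyd11} solves \eqref{eq:pm} by repeating, for $t=1,2,\dots$,
\begin{align}
x_t&\in\argmin_x\Big\{f(x)+\ip{y_{t-1}}{Ax}+\frac{\rho_t}{2}\|Ax+Bz_{t-1}-c\|^2\Big\},\label{eq:x}\\
z_t&\in\argmin_z\Big\{g(z)+\ip{y_{t-1}}{Bz}+\frac{\rho_t}{2}\|Ax_t+Bz-c\|^2\Big\},\label{eq:z}\\
y_t&=y_{t-1}+\rho_t(Ax_t+Bz_t-c).\label{eq:y}
\end{align}
Its only parameters are the penalties $\rho_t>0$. Users normally return the last iterate, because averaging destroys the sparsity or low rank that the updates create.

For a constant penalty, Wang and Banerjee~\cite{WB13} proved a $O(1/t)$ rate for the objective at the averaged iterate. They remarked that gradient methods can be accelerated to $O(1/t^2)$. For strongly convex $g$, they used the growing penalty $\rho_t=\mu t$ to obtain logarithmic regret in the online setting, where $\mu$ is the modulus of $g$ divided by $\|B\|^2$. Their aim was to replace an inner loop by a single pass through \eqref{eq:x}--\eqref{eq:y}. We ask how good this single pass is on a fixed problem. With a linearly growing penalty, an exact inner loop gives the rate $O(1/t^2)$. Does ADM itself have this rate?

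The known results stop short of an answer. With a constant penalty, the last iterate has a rate of about $t^{-1/2}$ in general, and this is tight~\cite{HY15,DY16,Chen26}. With one smooth term, rates of about $1/t$ are available~\cite{DY17}; see~\cite{AZ25,LH26} for work on sharp bounds. Linearly varying parameters appear in~\cite{CP11,CP16,Xu17,TT24}. They give $O(1/t^2)$ for the squared distance of the strongly convex variable to its optimum, and for the objective and the constraint at a \emph{weighted average}. Non-ergodic $O(1/t^2)$ rates have been obtained by changing the algorithm, through momentum or auxiliary averaged sequences~\cite{GOSB14,TZ20,ST22}.

Acceleration by parameter choice alone is well understood for gradient descent. Silver stepsizes give the rate $t^{-\log_2(1+\sqrt2)}\approx t^{-1.27}$~\cite{AP24}, and no predetermined schedule does better~\cite{JH26}. For Douglas--Rachford splitting with one smooth term, which is a form of ADM, Abbaszadehpeivasti and Zamani~\cite{AZ25} conjectured this same rate for a schedule of relaxations, and the rate $O(1/t^2)$ when momentum is added.

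We show that ADM attains the full $O(1/t^2)$ rate with no change to its updates. It is enough to divide the schedule of~\cite{WB13} by three, and no smaller divisor works. Table~\ref{tab:main} lists the rates.

\begin{table}[t]
\centering
\begin{tabular}{|l|c||c|c||c|}
\hline
Function $g$ & Penalty & ADM, $K<3$ & ADM, $K\ge3$ & Any span method\\
\hline
Strongly convex & $\rho_t=\mu t/K$ & $\Omega(t^{-(K+5)/4})$ & $O(t^{-2})$ & $\Omega(t^{-2})$\\
\hline
Smooth & $\rho_t=KL_g/t$ & $\Omega(t^{-(K+1)/2})$ & $O(t^{-2})$ & $\Omega(t^{-2})$\\
\hline
\end{tabular}
\caption{Worst-case rates of the last iterate, for an arbitrary convex $f$. The first row measures objective error together with constraint violation, and the second measures objective error. The upper bounds hold for every $t$. The bounds for $K<3$ hold for infinitely many $t$.}
\label{tab:main}
\end{table}

Our contributions are the following.
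\begin{itemize}
\item For strongly convex $g$ and $\rho_t=\mu t/3$, every iterate of ADM has objective error, dual gap and constraint violation $O(1/t^2)$, with explicit constants and no knowledge of the horizon. More generally, one pass matches the guarantee of an exact inner loop whenever the penalty grows slowly enough, even if it is chosen adaptively.
\item For smooth $g$ and $\rho_t=3L_g/t$, every iterate has objective error $O(1/t^2)$.
\item The constant $3$ is sharp in both cases. At the customary value $K=1$, the worst-case constraint violation has order $t^{-3/2}$, and the smooth objective is no better than $1/t$.
\item A tent-shaped schedule makes both KKT residuals $O(1/T^2)$, which is optimal. For $K>3$, the rates improve to $o(1/t^2)$, and they improve further under error bounds.
\end{itemize}
To our knowledge, these are the first $O(1/t^2)$ bounds for the objective and the constraint at the last iterate of unmodified ADM on these problem classes.

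Section~\ref{sec:analysis} develops a potential function for ADM with varying penalties. Section~\ref{sec:rates} derives the convergence rates, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:further} treats faster rates, linearized updates and related work. Section~\ref{sec:concl} concludes.

\section{Analysis for ADM with Varying Penalties}\label{sec:analysis}

All spaces are Euclidean. The Lagrangian and the dual function of \eqref{eq:pm} are
\[
L(x,z,y)=f(x)+g(z)+\ip{y}{Ax+Bz-c},\qquad d(y)=\inf_{x,z}L(x,z,y).
\]
The following assumption is in force throughout.

\begin{asm}\label{asm:basic}
(a) $f$ and $g$ are closed, proper and convex, and the minima in \eqref{eq:x} and \eqref{eq:z} are attained.

(b) There is a KKT point: $-A^Ty_*\in\partial f(x_*)$, $-B^Ty_*\in\partial g(z_*)$ and $Ax_*+Bz_*=c$.

(c) The starting point satisfies $-B^Ty_0\in\partial g(z_0)$.
\end{asm}

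We write
\[
u_t=c-Bz_t,\qquad r_t=Ax_t+Bz_t-c,\qquad s_t=\rho_t(u_t-u_{t-1}),
\]
so that $r_t$ is the constraint violation and $s_t$ is the stationarity residual. We also write
\[
h_t=f(x_t)+g(z_t),\qquad L_t=h_t+\ip{y_t}{r_t},\qquad \Delta_t=L_*-L_t .
\]
The index $*$ refers to the KKT point, where $r_*=s_*=0$ and $L_*=h_*$ is the optimal value.

\subsection{Comparison of Two Iterates}

\begin{lem}\label{lem:pair}
Let $\{x_t,z_t,y_t\}$ be generated by ADM. For all $i,j\in\{*,1,2,\dots\}$,
\begin{gather}
-A^T(y_i+s_i)\in\partial f(x_i),\qquad -B^Ty_i\in\partial g(z_i),\qquad \ip{r_i}{s_i}\ge0,\label{eq:sg}\\
L_i-L_j\le\ip{y_i-y_j}{r_j}-\ip{s_i}{u_i+r_i-u_j-r_j}-b_{ij},\label{eq:pair}
\end{gather}
where $b_{ij}=g(z_j)-g(z_i)-\ip{y_i}{u_j-u_i}$.
\end{lem}
\begin{proof}
The inclusions are the optimality conditions of \eqref{eq:x} and \eqref{eq:z}, rewritten with \eqref{eq:y}. Monotonicity of $\partial g$ gives $\ip{r_t}{s_t}=\ip{y_t-y_{t-1}}{u_t-u_{t-1}}\ge0$, where $t=1$ uses Assumption~\ref{asm:basic}(c). Since $Ax_i=u_i+r_i$,
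\[
f(x_i)-f(x_j)\le-\ip{y_i+s_i}{u_i+r_i-u_j-r_j},\qquad g(z_i)-g(z_j)=\ip{y_i}{u_i-u_j}-b_{ij}.
\]
Add these, and add $\ip{y_i}{r_i}-\ip{y_j}{r_j}$ to both sides.
\end{proof}

The rest of this section uses only the properties below. This will let us treat the strongly convex and smooth cases with one argument.

\begin{defn}
A sequence $(y_t,u_t,r_t,s_t,L_t)$, with a starting pair $(y_0,u_0)$ and a reference index $*$ at which $r_*=s_*=0$, is \emph{$\mu$-admissible} for the penalties $\rho_t$ if
\begin{itemize}
\item[(P1)] $y_t-y_{t-1}=\rho_tr_t$ and $s_t=\rho_t(u_t-u_{t-1})$ for $t\ge1$;
\item[(P2)] inequality \eqref{eq:pair} holds for all $i,j\in\{*,1,2,\dots\}$ with $\frac\mu2\|u_i-u_j\|^2$ in place of $b_{ij}$;
\item[(P3)] $\ip{r_t}{s_t}\ge0$ for $t\ge1$, and $\mu\|u_0-u_*\|\le\|y_0-y_*\|$.
\end{itemize}
For such a sequence we set $G_t=\Delta_t+\|s_t\|^2/(2\mu)$.
\end{defn}

We first compare an iterate with the KKT point. Inequality \eqref{eq:fejer} is the usual Fej\'er inequality; compare~\cite[Lemma 5]{WB13} and~\cite{CP11}.

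\begin{lem}\label{lem:star}
For a $\mu$-admissible sequence and $t\ge1$, we have $G_t\ge0$ and
\begin{align}
2\rho_t\Delta_t+\rho_t^2\|r_t\|^2+\|y_t-y_*\|^2&\le\|y_{t-1}-y_*\|^2,\label{eq:anchor}\\
\|y_t-y_*\|^2+(\rho_t^2+2\mu\rho_t)\|u_t-u_*\|^2+\rho_t^2\|r_t\|^2+\|s_t\|^2&\le\|y_{t-1}-y_*\|^2+\rho_t^2\|u_{t-1}-u_*\|^2.\label{eq:fejer}
\end{align}
\end{lem}
\begin{proof}
Apply (P2) to $(*,t)$ and to $(t,*)$, and use $\ip{r_t}{s_t}\ge0$:
\[
\Delta_t\le\ip{y_*-y_t}{r_t}-\frac\mu2\|u_t-u_*\|^2,\qquad
-\Delta_t\le-\ip{s_t}{u_t-u_*}-\frac\mu2\|u_t-u_*\|^2 .
\]
The last right-hand side is at most $\|s_t\|^2/(2\mu)$, so $G_t\ge0$. By (P1),
\begin{align*}
2\rho_t\ip{y_*-y_t}{r_t}&=\|y_{t-1}-y_*\|^2-\|y_t-y_*\|^2-\rho_t^2\|r_t\|^2,\\
-2\rho_t\ip{s_t}{u_t-u_*}&=\rho_t^2\|u_{t-1}-u_*\|^2-\rho_t^2\|u_t-u_*\|^2-\|s_t\|^2 .
\end{align*}
After multiplication by $2\rho_t$, the first inequality gives \eqref{eq:anchor}, and the sum of the two gives \eqref{eq:fejer}.
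\end{proof}

Next we compare consecutive iterates. Adding the two comparisons with equal weights gives the monotonicity of the residuals, as in~\cite[Lemmas 3 and 4]{WB13} and~\cite{HY15}. In that inequality, strong convexity contracts only $s_t$. Unequal weights move part of the contraction from $s_t$ to $r_t$, at the cost of a difference of Lagrangian values that will telescope.

\begin{lem}\label{lem:step}
For a $\mu$-admissible sequence, $t\ge2$ and any $m\ge0$,
\begin{equation}\label{eq:mono}
\rho_t^2\|r_t\|^2+\Big(1+\frac{2\mu}{\rho_t}\Big)\|s_t\|^2\le\rho_t^2\|r_{t-1}\|^2+\|s_{t-1}\|^2,
\end{equation}
and
\begin{multline}\label{eq:step}
(m^2+2m)\rho_t^2\|r_t\|^2+2m\rho_t\Delta_t+\Big(m^2+\frac{\mu}{\rho_t}m(2m+1)\Big)\|s_t\|^2\\
\le m^2\rho_t^2\|r_{t-1}\|^2+2m\rho_t\Delta_{t-1}+(m+1)^2\|s_{t-1}\|^2 .
\end{multline}
\end{lem}
\begin{proof}
Let $p=\rho_tr_t$, $q=\rho_tr_{t-1}$, $\epsilon=\mu/\rho_t$ and $e=p+s_t-q-s_{t-1}$. Then
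\[
\rho_t(u_t+r_t-u_{t-1}-r_{t-1})=s_t+p-q=e+s_{t-1}.
\]
Applying (P2) to $(t,t-1)$ and to $(t-1,t)$ and multiplying by $\rho_t$ gives
\begin{align}
\rho_t(\Delta_{t-1}-\Delta_t)&\le\ip pq-\ip{s_t}{s_t+p-q}-\tfrac\epsilon2\|s_t\|^2,\label{eq:fw}\\
\rho_t(\Delta_t-\Delta_{t-1})&\le-\|p\|^2+\ip{s_{t-1}}{e+s_{t-1}}-\tfrac\epsilon2\|s_t\|^2.\label{eq:bw}
\end{align}
Expanding $\|s_t+p-q\|^2$ shows that
\[
2\ip pq-2\ip{s_t}{s_t+p-q}-2\|p\|^2=\|q\|^2-\|p\|^2-\|s_t\|^2-\|e+s_{t-1}\|^2 .
\]
Hence twice the sum of \eqref{eq:fw} and \eqref{eq:bw} reads
\begin{equation}\label{eq:mono2}
\|p\|^2+(1+2\epsilon)\|s_t\|^2+\|e\|^2\le\|q\|^2+\|s_{t-1}\|^2,
\end{equation}
which implies \eqref{eq:mono}. To obtain \eqref{eq:step}, add $m^2$ times \eqref{eq:mono2} to $2m$ times \eqref{eq:bw}, and use $2m\ip{s_{t-1}}{e}-m^2\|e\|^2\le\|s_{t-1}\|^2$.
\end{proof}

\subsection{A Potential Function}

Let $\sigma_t=\rho_1+\dots+\rho_t$, with $\rho_0=\sigma_0=0$. We consider two kinds of penalty sequences.

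\begin{asm}\label{asm:rho}
One of the following holds.

(a) $K\ge3$ and $\rho_t=\mu t/K$ for all $t$.

(b) $K\ge4$, $\rho_1=\mu/K$ and $0\le\rho_{t+1}-\rho_t\le\mu/K$ for all $t$.
\end{asm}

In case (b), the penalties may depend on the iterates in any way.

\begin{lem}\label{lem:pot}
Consider a $\mu$-admissible sequence under Assumption~\ref{asm:rho}, and let $D=\|y_0-y_*\|$. Then $V_t=\|y_t-y_*\|^2+\rho_{t+1}^2\|u_t-u_*\|^2$ is non-increasing, and for every $t\ge1$,
\begin{equation}\label{eq:pot}
\sigma_t^2\|r_t\|^2+2\sigma_tG_t+\frac{\sigma_t}{2\mu}\|s_t\|^2+\|y_t-y_*\|^2\le\frac{49}{9}D^2 .
\end{equation}
\end{lem}
\begin{proof}
For $t\ge1$ we have $\rho_{t+1}-\rho_t\le\min\{\rho_t,\mu/3\}$, so $\rho_{t+1}^2\le\rho_t^2+\mu\rho_t$. By \eqref{eq:fejer}, $V_t+\|s_t\|^2\le V_{t-1}$. With (P3), this gives
\begin{equation}\label{eq:ssum}
\sum_{t\ge1}\|s_t\|^2\le V_0\le(1+K^{-2})D^2\le\frac{10}{9}D^2 .
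\end{equation}
Let $m_t=\sigma_{t-1}/\rho_t$. The bound on the increments gives
\begin{equation}\label{eq:rhosq}
\rho_t^2=\sum_{k=1}^t(\rho_k-\rho_{k-1})(\rho_k+\rho_{k-1})\le\frac\mu K(\sigma_t+\sigma_{t-1}),
\quad\text{that is,}\quad \frac{\mu}{\rho_t}(2m_t+1)\ge K .
\end{equation}
Define $E_0=D^2$ and, for $t\ge1$,
\begin{equation}\label{eq:E}
E_t=\sigma_t^2\|r_t\|^2+2\sigma_t\Delta_t+\|y_t-y_*\|^2+(m_{t+1}+1)^2\|s_t\|^2 .
\end{equation}
For $t\ge2$, add \eqref{eq:anchor} to \eqref{eq:step} with $m=m_t$. Since $m_t\rho_t=\sigma_{t-1}$ and $(m_t+1)\rho_t=\sigma_t$, we obtain from \eqref{eq:rhosq}
\[
\sigma_t^2\|r_t\|^2+2\sigma_t\Delta_t+\|y_t-y_*\|^2+(m_t^2+Km_t)\|s_t\|^2\le E_{t-1}.
\]
For $t=1$ this is \eqref{eq:anchor}, because $m_1=0$. Therefore
\[
E_t\le E_{t-1}+\big[(m_{t+1}+1)^2-m_t^2-Km_t\big]\|s_t\|^2 .
\]
In case (a), $m_t=(t-1)/2$, and the bracket equals $(3-K)m_t+9/4$. In case (b), $m_{t+1}\le\sigma_t/\rho_t=m_t+1$, and the bracket is at most $(4-K)m_t+4$. In both cases it is at most $4$. By \eqref{eq:ssum}, $E_t\le D^2+\frac{40}{9}D^2$.

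Finally, \eqref{eq:rhosq} gives
\[
(m_{t+1}+1)^2=\frac{\sigma_{t+1}^2}{\rho_{t+1}^2}\ge\frac{K\sigma_{t+1}}{2\mu}\ge\frac{3\sigma_t}{2\mu}.
\]
Since $2\sigma_t\Delta_t=2\sigma_tG_t-\sigma_t\|s_t\|^2/\mu$, the left-hand side of \eqref{eq:pot} is at most $E_t$.
\end{proof}

\section{Convergence Rates for the Last Iterate}\label{sec:rates}

We label the blocks so that the strongly convex or smooth function is $g$. Nothing further is assumed about $f$ or $A$.

\subsection{Strongly Convex Functions}

\begin{thm}\label{thm:sc}
Let $g$ be $\beta$-strongly convex, $B\ne0$ and $\mu=\beta/\|B\|^2$. Start ADM from $y_0=0$ and $z_0=\argmin g$, and let $D=\|y_*\|$. Under Assumption~\ref{asm:rho}, for every $t\ge1$,
\begin{equation}\label{eq:sc}
\|Ax_t+Bz_t-c\|\le\frac{3D}{\sigma_t},\qquad
|f(x_t)+g(z_t)-h_*|\le\frac{6D^2}{\sigma_t},\qquad
h_*-d(y_t+s_t)\le\frac{3D^2}{\sigma_t},
\end{equation}
and $y_t$ converges to a dual solution. In particular, $\rho_t=\mu t/3$ gives
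\[
\|Ax_t+Bz_t-c\|\le\frac{18D}{\mu t(t+1)},\qquad |f(x_t)+g(z_t)-h_*|\le\frac{36D^2}{\mu t(t+1)} .
\]
\end{thm}
\begin{proof}
For any $z$, $u=c-Bz$ and $i\in\{*,0,1,\dots\}$, strong convexity gives
\begin{equation}\label{eq:gsc}
g(z)\ge g(z_i)+\ip{y_i}{u-u_i}+\frac\mu2\|u-u_i\|^2 .
\end{equation}
Thus $b_{ij}\ge\frac\mu2\|u_i-u_j\|^2$ and $\mu\|u_0-u_*\|^2\le\ip{y_0-y_*}{u_0-u_*}$. By Lemma~\ref{lem:pair}, the sequence is $\mu$-admissible. So \eqref{eq:pot} holds, and the bound on $r_t$ follows.

The KKT conditions give $h_t+\ip{y_*}{r_t}\ge h_*$. Also $h_t-h_*=-\Delta_t-\ip{y_t}{r_t}$ and $G_t\ge0$. Hence
\begin{equation}\label{eq:obj}
-D\|r_t\|\le h_t-h_*\le\frac{\|s_t\|^2}{2\mu}+(\|y_t-y_*\|+D)\|r_t\| .
\end{equation}
The left-hand side is at least $-3D^2/\sigma_t$. By Young's inequality,
\[
(\|y_t-y_*\|+D)\,\sigma_t\|r_t\|\le\sigma_t^2\|r_t\|^2+\|y_t-y_*\|^2+D^2/3,
\]
so \eqref{eq:pot} gives $\sigma_t(h_t-h_*)\le\frac{52}{9}D^2$.

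By \eqref{eq:sg}, $x_t$ minimizes $f(x)+\ip{y_t+s_t}{Ax}$. Together with \eqref{eq:gsc}, this shows that for all $x$ and $z$,
\[
L(x,z,y_t+s_t)\ge L_t+\ip{s_t}{r_t}-\ip{s_t}{u-u_t}+\frac\mu2\|u-u_t\|^2\ge L_t-\frac{\|s_t\|^2}{2\mu}.
\]
Therefore
\begin{equation}\label{eq:dgap}
0\le h_*-d(y_t+s_t)\le G_t,
\end{equation}
and \eqref{eq:pot} gives the third bound.

Finally, $y_t$ is bounded, $s_t\to0$, and $d$ is upper semicontinuous. So every cluster point of $y_t$ is a dual solution, and forms a KKT point with $(x_*,z_*)$. If $y'$ and $y''$ are cluster points, then $V_t$ converges for both choices of $y_*$. Hence $\|y_t-y'\|^2-\|y_t-y''\|^2$ converges. Its limit equals both $\|y'-y''\|^2$ and $-\|y'-y''\|^2$, so $y'=y''$.
\end{proof}

\subsection{Smooth Functions}

We now consider $F(x)=f(x)+g(Ax)$, which is \eqref{eq:pm} with $B=-I$ and $c=0$. The proof uses the self-duality of ADM~\cite{YY16}, which we verify in the form we need.

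\begin{thm}\label{thm:sm}
Let $\nabla g$ be $L_g$-Lipschitz. Start ADM from any $z_0$ with $y_0=\nabla g(z_0)$, and let $D=\|z_0-z_*\|$. If $\rho_t=KL_g/t$ with $K\ge3$, then for every $t\ge1$,
\begin{equation}\label{eq:sm}
F(x_t)-F(x_*)\le\frac{6KL_gD^2}{t(t+1)} .
\end{equation}
\end{thm}
\begin{proof}
Here $u_t=z_t$ and $y_t=\nabla g(z_t)$. Smoothness gives $b_{ij}\ge\|y_i-y_j\|^2/(2L_g)$~\cite[Theorem 2.1.5]{Nes04}. Define
\begin{equation}\label{eq:dual}
(y_t',u_t',r_t',s_t',L_t')=\big(u_t,\ y_t,\ s_t,\ r_t,\ -L_t-\ip{r_t}{s_t}\big),\qquad \rho_t'=1/\rho_t,\qquad\mu'=1/L_g .
\end{equation}
The primed sequence satisfies (P1). It satisfies (P3) by \eqref{eq:sg} and the Lipschitz condition. Apply \eqref{eq:pair} to $(j,i)$ and add $\ip{r_j}{s_j}-\ip{r_i}{s_i}$ to both sides:
\[
L_i'-L_j'\le\ip{u_i-u_j}{s_j}-\ip{r_i}{y_i+s_i-y_j-s_j}-\frac{\|y_i-y_j\|^2}{2L_g}.
\]
This is (P2) for the primed sequence. Since $\rho_t'=\mu't/K$, Lemma~\ref{lem:pot} gives $G_t'\le3D^2/\sigma_t'$, where $\sigma_t'=t(t+1)/(2KL_g)$. By smoothness and $\ip{r_t}{s_t}\ge0$,
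\[
F(x_t)-h_*\le L_t+\frac{L_g}{2}\|r_t\|^2-h_*\le\Delta_t'+\frac{\|s_t'\|^2}{2\mu'}=G_t' .\qedhere
\]
\end{proof}

\subsection{Convergence Rate for the Optimality Conditions}

By \eqref{eq:sg}, the iterate is a KKT point when $r_t=s_t=0$. Lemma~\ref{lem:pot} bounds one of these residuals by $O(1/t^2)$ and the other by $O(1/t)$. Running the schedule backward brings both to the optimal order.

\begin{thm}\label{thm:kkt}
Let $T=2n-1$ and $k_t=\min\{t,2n-t\}$ for $1\le t\le T$.

(a) For the problem and starting point of Theorem~\ref{thm:sc}, the penalties $\rho_t=\mu k_t/3$ give
\[
\mu\|r_T\|+\|s_T\|\le\frac{192D}{(T+1)^2}.
\]

(b) For the problem and starting point of Theorem~\ref{thm:sm}, the penalties $\rho_t=3L_g/k_t$ give
\[
\dist(0,\partial F(x_T))\le\frac{192\|A\|L_gD}{(T+1)^2}.
\]
\end{thm}
\begin{proof}
(a) Let $Q_t=\|r_t\|^2+(1+2\mu/\rho_t)\|s_t\|^2/\rho_t^2$. The first $n$ iterates are those of the linear schedule, so \eqref{eq:pot} gives
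\[
\frac{\mu^2n^2(n+1)^2}{36}\|r_n\|^2+\frac{n(n+1)}{12}\|s_n\|^2\le6D^2 .
\]
Comparing coefficients,
\[
Q_n\le6D^2\cdot\frac{108(n+6)}{\mu^2n^4(n+1)}\le\frac{2268D^2}{\mu^2n^4}.
\]
For $n<t\le T$, put $k=k_{t-1}\ge2$. Since $(k+6)(k-1)^2-k^3=(4k-3)(k-2)\ge0$, we have $\rho_t^{-2}\le(1+2\mu/\rho_{t-1})\rho_{t-1}^{-2}$. Then \eqref{eq:mono} gives $Q_t\le Q_{t-1}$. As $\mu^2Q_T=\mu^2\|r_T\|^2+63\|s_T\|^2$, the Cauchy--Schwarz inequality yields
\[
\mu\|r_T\|+\|s_T\|\le\sqrt{\tfrac{64}{63}\mu^2Q_n}\le\frac{48D}{n^2}.
\]

(b) Part (a) used only admissibility. Applied to \eqref{eq:dual}, it gives $\|s_T\|+L_g\|r_T\|\le48L_gD/n^2$. By \eqref{eq:sg}, the vector $A^T(\nabla g(Ax_T)-\nabla g(z_T)-s_T)$ lies in $\partial F(x_T)$. Its norm is at most $\|A\|(L_g\|r_T\|+\|s_T\|)$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Penalties with $K<3$}

A smaller $K$ gives a larger $\sigma_t$, and so a better guarantee for an exact inner loop. For ADM, it destroys the $O(1/t^2)$ rate.

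\begin{thm}\label{thm:thr}
Let $0<K<3$. There is $c_K>0$ such that the following hold for all sufficiently large $T$.

(a) There are a problem as in Theorem~\ref{thm:sc} and a time $t\in[T/2,T]$ at which ADM with penalties $\rho_k=\mu k/K$ satisfies
\[
\|r_t\|\ge\frac{c_KD}{\mu\,T^{(K+5)/4}}>0,\qquad h_t-h_*\ge\frac{c_KD^2}{\mu\,T^{(K+5)/4}} .
\]

(b) There are a problem as in Theorem~\ref{thm:sm} and a time $t\in[T/2,T]$ at which ADM with penalties $\rho_k=KL_g/k$ satisfies
\[
F(x_t)-F(x_*)\ge\frac{c_KL_gD^2}{T^{(K+1)/2}}>0 .
\]
\end{thm}
\begin{proof}
Implied constants depend only on $K$. Let $\phi=T^{-1/2}$. Take scalar variables $x,z$ and
\[
f(x)=x\sin\phi,\qquad g(z)=\frac K2z^2,\qquad A=(\cos\phi,\ \sin\phi)^T,\qquad B=(-1,\ 0)^T,\qquad c=0 .
\]
The only feasible point is the origin. We have $h_*=0$, $y_*=(0,-1)$, $D=1$, $\mu=K$ and $\rho_t=t$. By \eqref{eq:sg} we can write $y_t=(Kz_t,\ v_t-1)$, with $z_0=0$ and $v_0=1$. The updates become
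\begin{equation}\label{eq:rec}
\begin{gathered}
tx_t=(t-K)z_{t-1}\cos\phi-v_{t-1}\sin\phi,\\
(t+K)z_t=Kz_{t-1}+tx_t\cos\phi,\qquad v_t=v_{t-1}+tx_t\sin\phi .
\end{gathered}
\end{equation}
Eliminating $x_t$ and $v_{t-1}$ gives
\begin{equation}\label{eq:rec2}
(t+K)z_t=tz_{t-1}-v_t\tan\phi .
\end{equation}
Let $w_t=v_t+\mathrm i(t+1)z_t$. From \eqref{eq:rec},
\[
W_t:=v_t+\mathrm i(t+K)z_t=e^{-\mathrm i\phi}\big(w_{t-1}\cos\phi-Kz_{t-1}\sin\phi\big).
\]
Moreover $w_t=\alpha_t(W_t+\kappa_t\overline W_t)$, where
\[
\alpha_t=1-\frac{K-1}{2(t+K)},\qquad \kappa_t=\frac{K-1}{2t+K+1}.
\]
Let $\Pi_t=\prod_{k=1}^t(\alpha_k\cos\phi)$. Since $T\phi^2=1$, we have $\Pi_t\asymp t^{-(K-1)/2}$ for $1\le t\le T$. Define $\omega_t$ by $w_t=\Pi_te^{-\mathrm it\phi}\omega_t$. Using $|z_{t-1}|\le|w_{t-1}|/t$, we obtain
\begin{equation}\label{eq:omega}
\omega_t=\omega_{t-1}+\kappa_te^{2\mathrm it\phi}\,\overline\omega_{t-1}+O(\phi/t)\,|\omega_{t-1}| .
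\end{equation}

\emph{Early times.} Suppose $|v_k|\le2$ for all $k<t$. By \eqref{eq:rec2} and induction, $|z_k|\le2\tan\phi/K$ for $k<t$. Then \eqref{eq:rec} gives $|v_t-v_{t-1}|=O(t\phi^2)$. Hence there is a constant $\varepsilon>0$ such that $|v_t-1|\le1/2$ for all $t\le t_1=\lfloor\varepsilon/\phi\rfloor$. In particular,
\[
|\omega_{t_1}|\ge\frac{1}{2\Pi_{t_1}}\gtrsim T^{(K-1)/4}.
\]

\emph{Late times.} Let $t_2=\lceil M/\phi\rceil$ for a large constant $M$, and let $\psi_t=\sum_{k=t+1}^T\kappa_ke^{2\mathrm ik\phi}$. The $\kappa_k$ have one sign and non-increasing modulus, so summation by parts gives $|\psi_t|=O(1/(t\phi))$. Put $\hat\omega_t=\omega_t+\psi_t\overline\omega_t$. By \eqref{eq:omega},
\[
\hat\omega_t-\hat\omega_{t-1}=\psi_t(\overline\omega_t-\overline\omega_{t-1})+O(\phi/t)|\omega_{t-1}|
=O\Big(\frac1{t^2\phi}+\frac\phi t\Big)|\omega_{t-1}| .
\]
These relative errors sum to $O(1/M+\phi\log T)$ over $t_2<t\le T$. Also $|\hat\omega_t-\omega_t|=O(1/M)|\omega_t|$ for $t\ge t_2$. Fix $M$ large enough, and then take $T$ large. It follows that
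\begin{equation}\label{eq:freeze}
|\omega_t-\omega_{t_2}|\le\tfrac14|\omega_{t_2}|\qquad(t_2\le t\le T).
\end{equation}

\emph{Intermediate times.} By \eqref{eq:omega}, $|\omega_t|\ge(1-O(1/t))|\omega_{t-1}|$. Since $t_2/t_1$ is bounded, $|\omega_{t_2}|\gtrsim T^{(K-1)/4}$. Hence
\[
\Pi_t|\omega_{t_2}|\gtrsim T^{-(K-1)/4}\qquad (T/2-1\le t\le T).
\]

\emph{Proof of (a).} As $t$ runs over $[T/2,T]$, the angle $t\phi$ makes more than a full turn in steps of size $\phi$. Choose $t$ with $\operatorname{Im}(e^{-\mathrm i(t-1)\phi}\omega_{t_2})\ge\frac34|\omega_{t_2}|$. By \eqref{eq:freeze},
\[
tz_{t-1}\ge\tfrac12\Pi_{t-1}|\omega_{t_2}|,\qquad |v_{t-1}|\le\tfrac54\Pi_{t-1}|\omega_{t_2}| .
\]
Then \eqref{eq:rec} gives $tx_t\gtrsim T^{-(K-1)/4}$. Both $\|r_t\|$ and $h_t-h_*$ are at least $x_t\sin\phi\gtrsim T^{-(K+5)/4}$.

\emph{Proof of (b).} On $\R^2$, take $A=I$ and $g(z)=z_1^2/(2K)$, and let $f$ be the indicator of the line orthogonal to $(\cos\phi,\sin\phi)$. The solution is the origin, $L_g=1/K$ and $\rho_t=1/t$. Start from $(0,1)$, so that $D=1$. In terms of the scalars above, the iterates of ADM are
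\[
x_t'=v_t(-\tan\phi,\ 1),\qquad z_t'=(Kz_t,\ v_t),\qquad y_t'=(z_t,\ 0).
\]
Indeed, $x_t'$ lies on the line, and \eqref{eq:rec} and \eqref{eq:rec2} give the optimality conditions
\[
y_{t-1}'+\tfrac1t(x_t'-z_{t-1}')=x_t(\cos\phi,\ \sin\phi),\qquad y_{t-1}'+\tfrac1t(x_t'-z_t')=y_t'=\nabla g(z_t').
\]
Choose $t\in[T/2,T]$ with $\operatorname{Re}(e^{-\mathrm it\phi}\omega_{t_2})\ge\frac34|\omega_{t_2}|$. Then $v_t\gtrsim T^{-(K-1)/4}$, and $F(x_t')=v_t^2\tan^2\phi/(2K)\gtrsim T^{-(K+1)/2}$.
\end{proof}

\begin{rmk}
At $K=1$, the schedule of~\cite{WB13}, the bound on $\|r_t\|$ in part (a) is tight. Here $\rho_{t+1}^2=\frac{(t+1)^2}{t(t+2)}(\rho_t^2+2\mu\rho_t)$, and the product of these factors over all $t$ is $2$. With $R_t=\|r_t\|^2+\|s_t\|^2/\rho_t^2$, inequality \eqref{eq:fejer} therefore gives $\sum_t\rho_t^2R_t\le2V_0\le4D^2$. By \eqref{eq:mono}, $R_t$ is non-increasing. Hence $\|r_t\|^2\le12D^2/(\mu^2t^3)$.
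\end{rmk}

\subsection{General Splitting Methods}

For completeness, we show that the order $1/t^2$ cannot be improved. The construction is the standard chain; see~\cite{Nes04,WS16,OX21} for lower bounds of this kind. Let $A=I$, $B=-I$ and $c=0$. A \emph{span method} starts at the origin. Each call evaluates $\prox_{\gamma f}$ or $\prox_{\gamma g}$, for any $\gamma>0$, at a point in the span of the earlier answers. The method returns $x\in\operatorname{dom}f$ and $z\in\operatorname{dom}g$ from the span of all answers. Thus $T$ iterations of ADM from the origin make $2T$ calls, with or without momentum and averaging.

\begin{prop}\label{prop:span}
Let $N=2T+2$. There is a problem as in Theorem~\ref{thm:sc} on which every span method with $2T$ calls has $\|x-z\|\ge D/(\mu N^2)$. There is a problem as in Theorem~\ref{thm:sm} on which every such method has $F(x)-F(x_*)\ge L_gD^2/(2N^2)$ and $\dist(0,\partial F(x))\ge L_gD/(2N^2)$. In both, $D>0$.
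\end{prop}
\begin{proof}
Subscripts denote coordinates in this proof. In $\R^N$, let
\[
X=\{x_1=1,\ x_2=x_3,\ \dots,\ x_{N-2}=x_{N-1}\},\qquad Z=\{z_1=z_2,\ \dots,\ z_{N-1}=z_N\}.
\]
Then $X\cap Z=\{\mathbf 1\}$. Following the chain of equalities shows that $|x_i-1|\le\sqrt N\|x-z\|$ for all $x\in X$, $z\in Z$ and $i$. Let $f$ be the indicator of $X$. For both choices of $g$ below, the answer to call $k$ is supported on the first $k$ coordinates. Hence the output has $x_N=0$, and $\dist(x,Z)\ge N^{-1/2}$.

For the first claim, let $g$ be $\frac\mu2\|z\|^2$ plus the indicator of $Z$. The multiplier solves $y_N=0$, $y_{2k-1}+y_{2k}=2\mu$ and $y_{2k}+y_{2k+1}=0$. So $|y_i|\le\mu N$ and $D\le\mu N^{3/2}$, which proves the claim.

For the second, let $g=\frac{L_g}2\dist(\cdot,Z)^2$. Then $D=\sqrt N$, $F(x_*)=0$ and $F(x)\ge L_g/(2N)$. Also $\|x-\mathbf 1\|\le N\dist(x,Z)$. By convexity, every subgradient at $x$ has norm at least $F(x)/\|x-\mathbf 1\|\ge L_g/(2N^{3/2})$.
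\end{proof}

\section{Further Discussions}\label{sec:further}

\subsection{Faster Rates ($K>3$)}

Above the threshold, ADM is faster than $1/t^2$ on each fixed problem. It also benefits from growth of the dual function, without being given the growth constant. Let $Y_*$ be the set of dual solutions.

\begin{thm}\label{thm:fast}
In the setting of Theorem~\ref{thm:sc}, let $\rho_t=\mu t/K$ with $K>3$.

(a) The three errors in \eqref{eq:sc} are $o(1/t^2)$.

(b) Suppose that $\dist(y,Y_*)^q\le\kappa\,(h_*-d(y))$ near $\lim_ty_t$, for some $\kappa>0$ and $q>2$. If $K>3+\frac4{q-2}$, then
\[
h_*-d(y_t+s_t)=O\big(t^{-\frac{2q}{q-2}}\big),\qquad \|r_t\|+|h_t-h_*|=O\big(t^{-\frac{2q-2}{q-2}}\big).
\]
\end{thm}
\begin{proof}
Constants $C$ may depend on the problem. Fix $0<\ell<K-3$. Let $\nu=(K+1)/2$, and now set $m_t=t/\nu$. Define
\[
H_{t-1}=t^\ell\big[m_t^2\rho_t^2\|r_{t-1}\|^2+2m_t\rho_t\Delta_{t-1}+(m_t+1)^2\|s_{t-1}\|^2\big].
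\]
This is $t^\ell$ times the right-hand side of \eqref{eq:step} with $m=m_t$. Compare $H_t$ with $t^\ell$ times the left-hand side. The ratios of the coefficients of $\|r_t\|^2$ and of $\|s_t\|^2$ are at most
\[
\frac{(1+1/t)^{\ell+4}}{1+2\nu/t}\qquad\text{and}\qquad\frac{(1+1/t)^\ell\,(1+(1+\nu)/t)^2}{1+2K/t}.
\]
Both equal $1-(K-3-\ell)/t+O(t^{-2})$. So for large $t$,
\[
H_t\le H_{t-1}+2a_t\rho_t\Delta_t,\qquad a_t=\frac{(t+1)^{\ell+2}-t^{\ell+2}}{\nu t}.
\]
Let $\delta_t=\dist(y_t,Y_*)$. Taking $y_*$ nearest to $y_{t-1}$ in \eqref{eq:anchor} gives $2\rho_t\Delta_t\le\delta_{t-1}^2-\delta_t^2$. Since $a_{t+1}-a_t=O(t^{\ell-1})$, summation by parts gives $H_t\le C+C\sum_{1\le k<t}k^{\ell-1}\delta_k^2$.

Let $J_t=t^4\|r_t\|^2+t^2G_t+t^2\|s_t\|^2$. Substitute $\Delta_t=G_t-\|s_t\|^2/(2\mu)$ in $H_t$. Since $m_t\rho_t/\mu=(\nu/K)m_t^2$ and $\nu<K$, we get $t^\ell J_t\le CH_t$. Thus
\begin{equation}\label{eq:J}
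J_t\le Ct^{-\ell}\Big(1+\sum_{1\le k<t}k^{\ell-1}\delta_k^2\Big).
\end{equation}
By Theorem~\ref{thm:sc}, $\delta_k\to0$, so $J_t\to0$. Part (a) follows from \eqref{eq:obj} and \eqref{eq:dgap}.

For (b), let $\theta=4/(q-2)$ and choose $\ell\in(\theta,K-3)$. For large $k$, \eqref{eq:dgap} gives $\delta_k\le(\kappa G_k)^{1/q}+\|s_k\|$, and so $\delta_k^2\le C(J_k/k^2)^{2/q}$. Let $M_t=\max_{k\le t}k^\theta J_k$. Since $2(\theta+2)/q=\theta$, we have $\delta_k^2\le CM_t^{2/q}k^{-\theta}$ for large $k\le t$. Then \eqref{eq:J} gives $M_t\le C+CM_t^{2/q}$. As $q>2$, $M_t$ is bounded. Hence $J_t=O(t^{-\theta})$, and \eqref{eq:obj} and \eqref{eq:dgap} finish the proof.
\end{proof}

The exponent $2q/(q-2)$ is the one that accelerated gradient methods obtain through restarts~\cite{RA20}.

\subsection{Linearized ADM Updates}

The matrices in \eqref{eq:x} and \eqref{eq:z} can be removed by adding a proximal term, as in~\cite[Section 6.1]{WB13}. The resulting method is ADM on a larger problem, so our upper bounds apply to it.

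\textbf{Case 1: Strongly convex $g$.} Choose $P$ with $P^TP=\|B\|^2I-B^TB$, and add $\frac{\rho_t}2\|P(z-z_{t-1})\|^2$ to \eqref{eq:z}. The update is then a proximal step on $g$. To recognize it as ADM, append to the first block a free variable $\hat x$ of zero cost, with the constraint $\hat x+Pz=0$ and multiplier $\hat y$. The first update gives $\hat x_t+\hat y_{t-1}/\rho_t=-Pz_{t-1}$, which produces the added term. The constants $\mu$ and $D$ are unchanged. Hence the bounds of Theorem~\ref{thm:sc} on the objective and the constraint hold as stated.

\textbf{Case 2: Smooth $g$.} Choose $P$ with $P^TP=\|A\|^2I-A^TA$. Append to the second block a variable $\hat z$ of zero cost, with the constraint $Px=\hat z$. Start from $z_0=Ax_0$ and $\hat z_0=Px_0$. The new multiplier stays zero and $\hat z_t=Px_t$, so \eqref{eq:x} acquires the term $\frac{\rho_t}2\|P(x-x_{t-1})\|^2$. With $\rho_t=KL_g/t$ and $\tau_t=1/(\rho_t\|A\|^2)$, Moreau's identity turns the updates into
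\begin{align*}
x_t&=\prox_{\tau_tf}\Big(x_{t-1}-\tau_tA^T\big(y_{t-1}+\tfrac{t-1}{t}(y_{t-1}-y_{t-2})\big)\Big),\\
y_t&=\prox_{\rho_tg^*}(y_{t-1}+\rho_tAx_t).
\end{align*}
This is the accelerated iteration of Chambolle and Pock~\cite[Algorithm 2]{CP11}, with $y$ as the strongly convex variable. Their stepsizes, run with the full modulus, correspond asymptotically to $K=1$. For $K=3$, Theorem~\ref{thm:sm} gives, at every iterate,
\[
F(x_t)-F(x_*)\le\frac{18L_g\|A\|^2\|x_0-x_*\|^2}{t(t+1)} .
\]

\subsection{Connections to Related Work}

The method of multipliers minimizes the augmented Lagrangian jointly in $(x,z)$, which in general requires an inner loop. It is the proximal point method on the dual~\cite{Roc76}. G\"uler's estimate~\cite{Gul91} for that method reads
\[
\sigma_t^2\|r_t\|^2+2\sigma_t(h_*-d(y_t))+\|y_t-y_*\|^2\le D^2 .
\]
Our potential \eqref{eq:E} is this expression, with $L_t$ in place of $d(y_t)$ and one extra term for the splitting error $s_t$. Lemma~\ref{lem:step} shows that strong convexity pays for this term. Thus, under Assumption~\ref{asm:rho}, replacing the inner loop by one pass loses only an absolute constant in the guarantee.

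A threshold at the value $3$ also occurs for the damping in Nesterov's method~\cite{SBC16}, with $o(1/t^2)$ rates above it~\cite{AP16}. Theorems~\ref{thm:thr} and~\ref{thm:fast} show a similar transition for the penalty of ADM. The comparison with gradient descent needs one caution: ADM uses the proximal map of $g$, which is a stronger oracle than its gradient. Proposition~\ref{prop:span} shows that $1/t^2$ remains the optimal order for this oracle.

\section{Conclusions}\label{sec:concl}

We showed that the classical ADM is an optimal accelerated method when one block is strongly convex or smooth. The penalties $\mu t/3$ and $3L_g/t$ give the rate $O(1/t^2)$ at every iterate, and the constant $3$ cannot be lowered. The same potential function gives the optimal rate for the KKT residual and faster rates under error bounds.

We have not determined the exact worst-case exponents for $1<K<3$, where we expect those of Theorem~\ref{thm:thr} to be tight. The schedules also require a lower bound on $\mu$ or an upper bound on $L_g$. Assumption~\ref{asm:rho}(b) allows adaptive penalties, and it would be useful to have a rule that estimates these constants from the iterates.

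\end{document}
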